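# Which Queries Have a Small Family of Test Databases? A Dichotomy with Nulls, Comparisons and Acyclic Foreign Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of test databases certifies the equivalence of two queries if agreement on its members implies agreement everywhere. With nulls and comparisons, the known families are exponential in general. We fix a schema and one query $r$, the reference, and determine exactly when a polynomial family exists. Our queries are unions of select-project-join blocks under set semantics, with nulls and order comparisons. Tables have surrogate keys, which are tested only for equality, and acyclic foreign keys.

We prove a decidable dichotomy. In the first case, one polynomial-time computable family decides containment, in both directions, between $r$ and every query with at most $n$ table occurrences per block and constants from a given list. In the second case, for a list of $O(n)$ constants, every such family has total size $2^{\Omega(\sqrt n)}$. Under the Exponential Time Hypothesis, the second case also excludes generators that see both queries and run in time $2^{o(\sqrt n)}$, provided the other query may use OR. Under bag semantics, with no constraints besides keys and foreign keys, one random database of polynomial size separates any two inequivalent queries with probability at least $1/2$.

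## 1 Introduction

The simplest way to compare two queries is to run both and look at the results. Text-to-SQL systems and student submissions are graded against a reference query in this way [6, 21]. A disagreement refutes equivalence. Agreement proves it only if the test databases were well chosen.

For conjunctive queries, one canonical database per direction is enough [5]. With comparisons or nulls, containment becomes $\Pi_2^p$-complete, and the classical tests use exponentially many canonical databases [10, 15, 16]. Sternbach and Cohen [19] asked how far this family can be shrunk, and bounded it by a function of three structural parameters of the two queries. This leaves open whether a small family exists when the parameters are large. They also list disequalities, unions, bag semantics and the order of the tests as open directions.

Two observations lead to an exact answer. First, in the applications one query is fixed, and many candidates are compared with it. Second, a test database need not be canonical. One database on which the reference fails can contain exponentially many canonical databases of a candidate, and evaluating the candidate examines all of them at once.

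**Contributions.** We ask: *which reference queries have a complete test family of polynomial size?* We work with unions of select-project-join blocks, with nulls, comparisons, surrogate keys and acyclic foreign keys. This language contains the queries of [19].

Section 3 identifies two obstructions, long *switches* and *cycles*, and calls a query *tame* if it has neither. For every tame query we construct a complete family in polynomial time (Section 4). For every other query, each complete family has size $2^{\Omega(\sqrt n)}$, where $n$ bounds the number of table occurrences in a block of the candidate (Section 5). This bound is unconditional, allows arbitrary test databases, and uses candidates with $O(n)$ constants. Under the Exponential Time Hypothesis (ETH), even a generator that sees the candidate cannot run in time $2^{o(\sqrt n)}$, if the candidate may use OR. Tameness is decidable. Finally, under bag semantics and without further constraints, random testing succeeds for all queries (Section 6).

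The schema and the reference are fixed throughout, and the degree of the polynomial depends on them. Our bounds concern the test data. Evaluating a large candidate on that data can still be NP-hard. The main text explains each argument, and Appendix A contains the complete proofs.

## 2 Formal Framework

**Databases.** A *schema* is a finite set of tables. Each table has a *key*, some *value columns* and some *reference columns*. A value column holds a rational number or the null $\bot$. A reference column is a foreign key to a specified table, and holds $\bot$ or the key of a row of that table. The foreign keys must form an acyclic graph on the tables. Keys are surrogates, and we identify a row with its key.

A *database* is a finite set of rows that contains every row referenced by one of its rows. A row *reaches* the rows obtained from it by following zero or more references. By acyclicity, it reaches at most $b$ rows, where $b$ depends only on the schema. A schema is *flat* if it has no reference columns. The schemas of [19] are flat schemas whose keys no query mentions.

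**Queries.** A *query* is a finite union of *blocks*

$$\texttt{SELECT DISTINCT } \bar s\ \texttt{ FROM } R_1\,x_1,\dots,R_k\,x_k\ \texttt{ WHERE } \gamma .$$

The $x_i$ are *row variables*. A *value term* is a rational constant or a value column of some $x_i$. A *key term* is the key or a reference column of some $x_i$. Each entry of $\bar s$ is a term or NULL. The condition $\gamma$ is built with AND and OR from the following atoms:

- comparisons $<,\le,=,\ne$ between value terms;
- equalities between key terms;
- the tests IS NULL and IS NOT NULL.

As in SQL, a comparison or equality with a null argument is not satisfied. A query is *conjunctive* if it is one block without OR. We write $\mathcal Q(n,C)$ for the queries with at most $n$ row variables per block and constants in $C$. The number of blocks and the length of the conditions are unrestricted.

A *homomorphism* $h\colon D\to D'$ maps rows to rows of the same table. It keeps all value entries and all nulls, and it commutes with references. Three facts follow directly from the definitions.

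- **(Q1)** If $t\in q(D)$ and $h\colon D\to D'$ is a homomorphism, then $h(t)\in q(D')$.
- **(Q2)** If $q\in\mathcal Q(n,C)$ and $t\in q(D)$, then $t\in q(B)$ for a database $B\subseteq D$ with at most $bn$ rows.
- **(Q3)** A query commutes with every increasing bijection of $\mathbb Q$ that fixes its constants.

**Constraints and Containment.** A schema may come with a Boolean query $\omega$ that describes forbidden data. A database is *legal* if $\omega$ is false on it. This expresses NOT NULL, CHECK constraints built from comparisons, and functional dependencies whose right side is a value column. We write $q\subseteq q'$ if $q(D)\subseteq q'(D)$ for all legal $D$. Compared queries always have the same output columns.

**Test Families.** A *family* $\mathcal T$ is a finite set of legal databases. Its *size* is $\sum_{D\in\mathcal T}(|D|+1)$. It *refutes* $q\subseteq q'$ if $q(D)\not\subseteq q'(D)$ for some $D\in\mathcal T$. It *decides* $q\subseteq q'$ if the containment is true or $\mathcal T$ refutes it.

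Fix a reference query $r$. A family is *$(n,C)$-complete* if it decides both $q\subseteq r$ and $r\subseteq q$ for every $q\in\mathcal Q(n,C)$. Let $C_0$ be the set of constants of $r$ and $\omega$. Let $C_n$ consist of $C_0$ and $n$ rationals from each of the open intervals into which $C_0$ cuts $\mathbb Q$.

**Example 2.1 (Running example).** A shop has tables Customer and Store, and tables Order(cust, store, day) and Payment(cust, store, day). The column day is a value column, and the other two are references. Each query below ranges over an order $o$ and a payment $p$.

| Query | Output | Condition |
|---|---|---|
| $r_1$ | o.cust | o.cust = p.cust AND p.day < o.day |
| $r_2$ | o.cust | o.cust = p.cust AND p.day = o.day |
| $r_3$ | none | o.cust = p.cust AND o.store = p.store |
| $r_4$ | o.cust | o.cust = p.cust AND o.store = p.store |

We will see that $r_1$ and $r_4$ have complete families of polynomial size, while $r_2$ and $r_3$ do not. ∎

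## 3 Tame Queries

### 3.1 Instances

To refute $q\subseteq r$ we need a tuple that $q$ returns and $r$ does not, so we work with one tuple at a time. An *anchor* is a pair $(O,t)$. Here $t$ is a tuple with the output columns of $r$, and $O$ is a database consisting of the rows reached from the keys in $t$. If $r$ outputs no keys, then $O$ is empty.

Given an anchor, an *instance* is a database that contains $O$. Homomorphisms between instances must fix $O$ pointwise. An instance $D$ is *positive* if $t\in r(D)$ or $D$ is illegal, and *negative* otherwise. By (Q1), a positive instance maps only to positive instances.

Fix an integer $K\ge3$ that is at least $b$ times the number of row variables in each block of $r$ and $\omega$. By (Q2), every positive instance has a positive subinstance with at most $K$ rows outside $O$. We call it a *witness*.

An *extension* of an instance $Z$ is an instance that contains $Z$. The *gluing* $E\oplus_Z E'$ of two extensions is the union of copies of $E$ and $E'$ that overlap exactly in $Z$. We omit the subscript when it is clear.

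### 3.2 Switches and Cycles

The first obstruction is a long list of independent binary choices.

**Definition 3.1.** A *switch* of length $L$ over an instance $Z$ consists of pairs $(X_i^0,X_i^1)$, for $i\in[L]$, of extensions of $Z$. Each extension has at most $K$ rows outside $Z$, and:

- **(S1)** $X_i^0\oplus X_i^1$ is positive for every $i$;
- **(S2)** $B_\sigma=X_1^{\sigma_1}\oplus\dots\oplus X_L^{\sigma_L}$ is negative for every $\sigma\in\{0,1\}^L$.

Deleting pairs from a switch leaves a switch.

The second obstruction concerns the most general ways of being positive. A positive instance $F$ is *critical* if every homomorphism $\pi\colon G\to F$ from a positive instance has a *section*, that is, a homomorphism $s\colon F\to G$ with $\pi s=\mathrm{id}$. A critical instance has no proper positive subinstance, so it has at most $K$ rows outside $O$.

**Lemma 3.2.** *Every positive instance receives a homomorphism from a critical instance.*

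For a row $a$, let $\mathrm{cl}(a)$ consist of $O$ and the rows that $a$ reaches. A *cone* is an instance of the form $O$ or $\mathrm{cl}(a)$. A cone other than $O$ equals $\mathrm{cl}(a)$ for a unique row $a$, its *apex*.

Let $S$ be a cone in an instance $F$. The *components* of $F\setminus S$ are its connected components, with references read as undirected edges. The *boundary* $\partial M$ of a component $M$ consists of $O$ and the rows outside $M$ that are reached from $M$. It is a subinstance of $S$. We call $F$ *acyclic* if $\partial M$ is a cone for all such $S$ and $M$.

**Definition 3.3.** The query $r$ is *tame* if the following hold.

- **(A)** One number bounds the lengths of all switches over cones, for all anchors.
- **(B)** For every anchor, every critical instance is acyclic.

**Example 3.4 (Running example, cont.).** For $r_2$, let $t=(c)$ and $O=\{c\}$ for a customer $c$. Let $X_i^0$ give $c$ an order on day $i$, and let $X_i^1$ give $c$ a payment on day $i$. These pairs form switches of every length, so (A) fails.

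For $r_1$ there is no switch of length two. In pair $i$, one side must supply a payment of $c$ on some day $p_i$, and the other an order of $c$ on a day $o_i>p_i$. If $p_1\le p_2$, then the payment side of the first pair and the order side of the second violate (S2). In a critical instance the order and the payment do not share a store, since splitting that store gives a homomorphism without a section. So (B) holds as well.

For $r_3$, an order $o$ and a payment $p$ with a common customer $c$ and store $s$ form a critical instance. Removing $\mathrm{cl}(o)$ leaves the component $\{p\}$. Its boundary $\{c,s\}$ is not a cone, so (B) fails. For $r_4$ the customer lies in $O$. The same boundary is then the cone $\mathrm{cl}(s)$, and (B) holds. ∎

### 3.3 The Dichotomy

**Theorem 3.5 (Dichotomy).** *Fix a schema, a constraint $\omega$ and a query $r$ as in Section 2.*

1. *If $r$ is tame, then an $(n,C)$-complete family of size polynomial in $n+|C|$ can be computed in time polynomial in $n$ and the encoding length of $C$.*
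2. *If $r$ is not tame, then every family that decides $q\subseteq r$ for all conjunctive $q\in\mathcal Q(n,C_n)$ has size $2^{\Omega(\sqrt n)}$. So does every family that separates $r$ from all inequivalent queries in $\mathcal Q(n,C_n)$.*
3. *Suppose that $r$ is not tame and ETH holds. Consider algorithms that are given a block $q$ with $n$ variables and atoms, possibly using OR, and output a family deciding $q\subseteq r$. None runs in time $2^{o(\sqrt n)}$ times a polynomial in the encoding length of $q$.*
4. *It is decidable, given the schema, $\omega$ and $r$, whether $r$ is tame.*

The conditions are often easy to check by hand. Call a block *rooted* if, in each satisfying assignment, one assigned row reaches all the others. Star and snowflake joins along foreign keys are rooted, whatever further comparisons or key equalities they contain.

**Proposition 3.6.** *If every comparison between value terms in $r$ and $\omega$ has a constant on one side, then (A) holds. If all blocks of $r$ and $\omega$ are rooted, then $r$ is tame.*

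In particular, $r_4$ is tame. The next example shows why part 1 of the theorem needs databases that are not canonical.

**Example 3.7.** Take tables Node(amount) and Edge(src, dst). Let $r$ ask for an edge whose endpoints have amounts that are both negative, both zero or both positive. This query is rooted. For a graph $G$, let $q_G$ ask for a homomorphic image of $G$ with non-null amounts. Then $q_G\not\subseteq r$ exactly when $G$ is 3-colorable.

Since $r$ can be evaluated in polynomial time, no polynomial-time computable family of databases satisfying $q_G$ decides this containment, unless P = NP. Yet one database decides it for every $G$: three nodes with amounts $-1,0,1$ and the six edges between them. ∎

## 4 Small Families for Tame Queries

Fix an anchor and a finite set $V\subseteq\mathbb Q$ containing its values. In this section, all instances have their non-null values in $V$. We build polynomially many negative instances that together contain a copy of every small negative instance.

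### 4.1 Types

A type is a maximal consistent description of what may be attached to an instance.

**Definition 4.1.** A *type* over a negative instance $Z$ is a class $\alpha$ of extensions of $Z$ such that:

- **(T1)** $\alpha$ contains $Z$, is closed under $\oplus_Z$, and has only negative members;
- **(T2)** for every extension $E\notin\alpha$, some $E'\in\alpha$ makes $E\oplus_Z E'$ positive.

For a subinstance $Z'\subseteq Z$, the *restriction* $\alpha|Z'$ is the class of extensions $E$ of $Z'$ with $E\oplus_{Z'}Z\in\alpha$.

A *piece* is an extension with at most $K$ rows outside $Z$, taken up to isomorphisms that fix $Z$. There are finitely many pieces. A set $I$ of pieces is *independent* if the gluing $U_I$ of all its members is negative, where $U_\emptyset=Z$.

**Lemma 4.2.** *Let $Z$ be a negative instance.*

1. *If an extension maps to a member of a type $\alpha$ by a homomorphism fixing $Z$, then it belongs to $\alpha$.*
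2. *The types over $Z$ are exactly the classes $\alpha_I=\{E: E\oplus U_I\text{ is negative}\}$, for maximal independent sets $I$.*
3. *If $\alpha$ is a type, then $\alpha|Z'$ is a type over $Z'$ that contains every member of $\alpha$. Moreover, $(\alpha|Z')|Z''=\alpha|Z''$ for $Z''\subseteq Z'$.*

**Example 4.3 (Running example, cont.).** For $r_1$, a type over $\{c\}$ is given by a threshold $\theta\in V$. It allows $c$ orders up to day $\theta$ and payments from day $\theta$ on. For $r_2$, a type chooses separately for each day whether it allows orders or payments. So $r_1$ has $|V|$ types and $r_2$ has $2^{|V|}$. ∎

Long switches are the only reason for having many types.

**Lemma 4.4.** *Suppose that there are $w$ pieces over $Z$ and no switch of length $m$ over $Z$. Then there are at most $(1+Kw^K)^{2m4^K}$ types over $Z$. For fixed $m$, their maximal independent sets can be listed in polynomial time.*

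The proof adapts Yolov's argument for hypergraphs without large matching minors [20]. Each maximal independent set is encoded by a chain of conflicts, and a random thinning turns a long chain into a long switch.

### 4.2 The Test Databases

Fix a set $\Lambda$ of $bn$ keys that do not occur in $O$. A *labeled cone* is a cone other than $O$ whose rows outside $O$ have keys in $\Lambda$.

For each type $g$ over $O$ we define an instance $D_g$. Its rows outside $O$ are all pairs $(Z,\alpha)$, where $Z$ is a negative labeled cone and $\alpha$ is a type over $Z$ with $\alpha|O=g$. The row $(Z,\alpha)$ has the same table and entries as the apex of $Z$, with one change: a reference to a row $y\notin O$ becomes a reference to $(\mathrm{cl}(y),\alpha|\mathrm{cl}(y))$.

**Lemma 4.5.** *Every negative instance with at most $bn$ rows outside $O$ embeds in some $D_g$. If (B) holds, then every $D_g$ is negative.*

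For the first claim, we choose a type over the whole instance and restrict it to each cone. For the second, suppose that a critical instance maps to $D_g$. By acyclicity, we can absorb it into the types of its image, one branch at a time. In the end it maps to a member of $g$, which is impossible.

Part 1 of Theorem 3.5 follows. The instances $D_g$ decide $q\subseteq r$, and the legal databases with at most $K$ rows decide $r\subseteq q$.

## 5 Lower Bounds for All Other Queries

For a switch over $Z$, let $q_\sigma$ be the conjunctive query that describes $B_\sigma$. It has one variable per row, fixes each entry by an equality or an IS NULL test, and outputs $t$. Its answers over a database $D$ are the tuples $e(t)$, where $e\colon B_\sigma\to D$ is a homomorphism of databases. Since $B_\sigma$ is negative, $q_\sigma\not\subseteq r$.

**Lemma 5.1.** *A family of size $N$ refutes $q_\sigma\subseteq r$ for at most $N^{|Z|+1}$ of the $2^L$ vectors $\sigma$.*

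The reason is that one image of $Z$ can serve only one $\sigma$. It remains to find switches that are long compared with $|Z|$. Each obstruction provides them.

**Lemma 5.2.** *Condition (A) is decidable. If it fails, then there is a fixed cone over which a switch of any length $L$ can be constructed in time polynomial in $L$.*

**Lemma 5.3.** *If (B) fails, then for every $m$ one can construct, in time polynomial in $m$, a switch of length $m^2$ over an instance with $2m+O(1)$ rows.*

For Lemma 5.2, Ramsey's theorem extracts a short switch whose values follow a regular order pattern, and such a pattern can be continued indefinitely. For Lemma 5.3, a cycle splits a critical instance into two halves that both reach two rows $u$ and $v$. We make $m$ copies of $u$ and of $v$, and attach one of the two halves to each pair of copies.

Together the three lemmas give part 2 of Theorem 3.5. They also show that, for some $\varepsilon>0$, a family of size $2^{\varepsilon\sqrt n}$ refutes only an exponentially small fraction of these containments. Hence no ordering or random sampling of the tests refutes most of them early. For part 3, we encode a 3-CNF formula in the choices of a switch and read a satisfying assignment off the generated family.

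In the setting of [19], the bound applies even to the number of databases.

**Corollary 5.4.** *Suppose that the schema is flat and $r$ outputs no keys. If $r$ is not tame, then every $(n,C_n)$-complete family has $2^{\Omega(n)}$ members, however large its members are.*

In general, the square root cannot be removed.

**Proposition 5.5.** *The query $r_3$ has an $(n,C_n)$-complete family of size $2^{O(\sqrt n\log n)}$.*

## 6 Bag Semantics

Now drop DISTINCT and read unions as UNION ALL. The multiplicity of a tuple is the number of satisfying assignments that output it, summed over the blocks. For equivalence, the hard case of the dichotomy disappears.

**Theorem 6.1.** *Fix a schema as in Section 2, with no constraint $\omega$. Given $n$ and $C$, one can sample a database of size polynomial in $n+|C|$ with the following property. Any two queries in $\mathcal Q(n,C)$ that are inequivalent under bag semantics differ on it with probability at least $1/2$. Sampling takes time polynomial in $n$ and the encoding length of $C$.*

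We take a database that contains every small database, and give each row a random number of copies. The difference of the two multiplicities is a nonzero polynomial of low degree in these numbers. By a union bound, $O(\ell)$ independent samples separate, with high probability, all inequivalent pairs in $\mathcal Q(n,C)$ of encoding length at most $\ell$.

## 7 Related Work

*Canonical test families* go back to Chandra and Merlin [5], Klug [15] and Farré et al. [10]. Sternbach and Cohen [19], whose question we follow, shrink them for a given pair of queries. Their bounds remain useful when both queries grow, a regime that Theorem 3.5 does not address. Cohen [9] bounds the size of a single counterexample for queries that mix set and bag semantics. We measure the total data needed to be sure of containing a counterexample.

The closest results concern *unique characterizations*. A union of plain conjunctive queries is determined among all such unions by finitely many examples exactly when it is equivalent to a c-acyclic one [2, 11]. This rests on the duality theorem of Nešetřil and Tardif [17]. Ten Cate and Dalmau [3] give polynomial characterizations of c-acyclic conjunctive queries among conjunctive queries, and [4] treats certain dependencies. Condition (B) is a relative of c-acyclicity, but it admits some cyclic joins, such as rooted ones. Those works do not bound the size of the candidate and have no comparisons, and condition (A) has no counterpart in them.

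Our *techniques* draw on several sources. Labeling elements by the fragments attached to them is the idea behind tree duals [17] and universal structures with forbidden homomorphisms [8, 13]. Lemma 4.4 is a variant of Yolov's theorem [20], which extends one of Alekseev [1]. Viewing multiplicities as polynomials in copy numbers is standard for bag semantics [7, 9].

*Test generation* for SQL usually targets mutations of the reference [6, 21]. A complete family is a form of teaching set [12], and minimum test sets for box-shaped filters are studied in [22]. To our knowledge, no earlier work classifies reference queries by the size of their complete test families against candidates of bounded size.

## 8 Conclusion

For a fixed reference query in our language, complete test families either have polynomial size or need size $2^{\Omega(\sqrt n)}$. Two decidable conditions separate the cases. Under bag semantics, without additional constraints, polynomial random tests always suffice for equivalence.

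Some questions remain. Our exponents are far from optimized, and we have not determined the complexity of tameness. Disequalities between keys break (Q1), and cyclic foreign keys make cones unbounded. Finally, part 3 of Theorem 3.5 uses OR in the candidate. A generator that sees a conjunctive candidate can sometimes do better, as the classical canonical database shows. Classifying that setting is open.

## A Full Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.2.** Let $D$ be positive. Consider the positive instances that map to $D$ and have at most $K$ rows outside $O$. A witness of $D$ is one of them. There are finitely many up to isomorphism, since their values occur in $D$. Choose one, $F$, that is minimal in the homomorphism preorder and has the fewest rows in its equivalence class.

The image of an endomorphism of $F$ is positive and equivalent to $F$. So every endomorphism of $F$ is an automorphism.

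Let $\pi\colon G\to F$ with $G$ positive. A witness of $G$ maps to $F$, so by minimality $F$ maps to that witness. This gives $s\colon F\to G$. Then $\pi s$ is an automorphism, and $s(\pi s)^{-1}$ is a section of $\pi$. ∎

**Proof of Proposition 3.6.** For the first claim, cut $\mathbb Q$ at $C_0$ and at the values of $t$. Changing a value entry within one of the resulting open intervals affects no atom of $r$ or $\omega$. It also does not affect whether an output equals $t$. So it preserves positivity.

Up to such changes outside the base, the number of possible pairs $(X^0,X^1)$ over a cone is bounded by a constant. In a longer switch, two pairs $i\ne j$ agree up to such changes. Then $X_i^0\oplus X_j^1$ is positive by (S1), contrary to (S2).

For the second claim, every positive instance contains a positive cone. Each cone of $X^0\oplus X^1$ lies in $X^0$ or in $X^1$, so no pair satisfies both (S1) and (S2). Thus (A) holds.

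A critical instance $F$ is now itself a cone. Let $S\ne F$ be a cone in it. The apex of $F$ reaches every row of $F\setminus S$ along a path avoiding $S$, and it reaches every row of $S\setminus O$. So $F\setminus S$ is one component, with boundary $S$. Thus (B) holds. ∎

### A.2 Proofs for Section 4

We often use *folding*: a gluing with repeated summands maps, fixing the base, onto the gluing with one copy of each. Note also that every dependent set of pieces has a dependent subset of size at most $K$, because a witness meets at most $K$ pieces outside $Z$.

**Proof of Lemma 4.2.** *Part 1.* Let $E$ map to $E_1\in\alpha$. If $E\notin\alpha$, then $E\oplus E'$ is positive for some $E'\in\alpha$. It maps to $E_1\oplus E'$, which is negative by (T1). This is a contradiction.

*Part 2.* Let $I$ be a maximal independent set. We claim that if all pieces contained in $E_1,\dots,E_k$ belong to $I$, then $E_1\oplus\dots\oplus E_k\in\alpha_I$. Indeed, a witness of $E_1\oplus\dots\oplus E_k\oplus U_I$ would lie in $P_1\oplus\dots\oplus P_k\oplus U_I$ for some pieces $P_i\subseteq E_i$. That instance folds onto the negative instance $U_I$.

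If $E\in\alpha_I$, then all pieces contained in $E$ belong to $I$, by maximality. The claim therefore shows that $\alpha_I$ is closed under gluing. It clearly contains $Z$ and has only negative members, so (T1) holds. By folding, $U_I\in\alpha_I$, which gives (T2).

Conversely, let $\alpha$ be a type. The pieces in $\alpha$ form an independent set, which we extend to a maximal one, $I$. By part 1, all pieces contained in a member of $\alpha$ belong to $I$. So the claim gives $\alpha\subseteq\alpha_I$. For an extension in $\alpha_I\setminus\alpha$, (T2) for $\alpha$ would contradict (T1) for $\alpha_I$. Hence $\alpha=\alpha_I$.

*Part 3.* Condition (T1) for $\alpha|Z'$ follows from (T1) for $\alpha$ and the identity

$$(E_1\oplus_{Z'}E_2)\oplus_{Z'}Z=(E_1\oplus_{Z'}Z)\oplus_Z(E_2\oplus_{Z'}Z).$$

If $E'\in\alpha$, then $E'\oplus_{Z'}Z$ maps onto $E'$ by a homomorphism that is the identity on the summand $Z$. So $E'\in\alpha|Z'$ by part 1.

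If $E\notin\alpha|Z'$, then some $E'\in\alpha$ makes $(E\oplus_{Z'}Z)\oplus_ZE'=E\oplus_{Z'}E'$ positive. This gives (T2). The last statement follows from $(E\oplus_{Z''}Z')\oplus_{Z'}Z=E\oplus_{Z''}Z$. ∎

**Proof of Lemma 4.4.** By Lemma 4.2, it suffices to count and list the maximal independent sets.

Let $s=(P_1^0,P_1^1),\dots,(P_\ell^0,P_\ell^1)$ be a sequence of pairs of sets of pieces. A *selection* of $s$ is a union $P_1^{\sigma_1}\cup\dots\cup P_\ell^{\sigma_\ell}$. A set is *$s$-independent* if its union with every selection is independent. We call $s$ a *chain* if every selection is independent and, for each $i$, the set $P_i^0\cup P_i^1$ is not $s_{<i}$-independent. Here $s_{<i}$ consists of the first $i-1$ pairs. The empty sequence is a chain.

*Step 1: every chain has length less than $\ell_0=2m4^K$.* Suppose that a chain has length at least $\ell_0$. For each $i$, the union of $P_i^0\cup P_i^1$ with some selection of $s_{<i}$ contains a dependent set of at most $K$ pieces. So there are at most $K$ earlier indices, with one side of each, whose addition makes $P_i^0\cup P_i^1$ dependent. We say that $i$ *needs* these sides.

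Independently for each index, leave it free with probability $1/2$, and fix it to side 0 or side 1 with probability $1/4$ each. Call $i$ *good* if it is free and all sides that it needs are fixed. This has probability at least $4^{-K}/2$. So some outcome has at least $m$ good indices.

Let $R$ be the union of the fixed sides. For good $i$, let $Y_i^\epsilon$ be the gluing of $P_i^\epsilon\cup R$. Then $Y_i^0\oplus Y_i^1$ is positive. A gluing of one $Y_i^\epsilon$ for each good $i$ folds into the gluing of a selection, so it is negative. Finally, shrink $Y_i^0$ and $Y_i^1$ to $Z$ together with their parts of a witness of $Y_i^0\oplus Y_i^1$. The result is a switch of length at least $m$, a contradiction.

*Step 2: encoding.* Order the pieces, and let $W_j$ contain the first $j$ of them. Let $s$ be a chain, and let $I$ be a maximal $s$-independent subset of $W_j$. Take the least $i\ge0$ such that $I\cap W_k$ is a maximal $s$-independent subset of $W_k$ whenever $i\le k\le j$. Then $I$ is the *greedy completion* of $I\cap W_i$: each later piece is added exactly when $s$-independence permits. If $i=0$, this determines $I$.

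Otherwise, let $x$ be the $i$-th piece and $J=I\cap W_{i-1}$. By the choice of $i$, some $y\in W_{i-1}\setminus J$ makes $J\cup\{y\}$ $s$-independent. The set $(I\cap W_i)\cup\{y\}$ is not $s$-independent, so $I\cap W_i=J\cup\{x\}$.

Let $T$ be a minimal subset of $J\cup\{x,y\}$ that is not $s$-independent. Then $x,y\in T$. Also $|T|\le K$, since the union of $T$ with some selection has a dependent subset of at most $K$ pieces. Let $s'$ be $s$ followed by the pair $(T\setminus\{x\},T\setminus\{y\})$. By the minimality of $T$, this is a chain.

The set $J$ is $s'$-independent, because $J\cup\{x\}$ and $J\cup\{y\}$ are $s$-independent. It is maximal with this property in $W_{i-1}$. Indeed, for $z\in W_{i-1}\setminus J$, the set $J\cup\{z\}\cup(T\setminus\{y\})$ equals $(I\cap W_i)\cup\{z\}$, which is not $s$-independent.

Since $x$ is the last piece of $T$, the set $I$ is determined by $(T,y)$ and $J$. We thus obtain a recursion with one greedy case and at most $Kw^K$ branches, each of which lengthens the chain. Start it from the empty chain and $j=w$. By Step 1, it produces at most $(1+Kw^K)^{\ell_0}$ sets, among them all maximal independent sets.

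Each test of $s$-independence takes at most $2^{\ell_0}$ evaluations of the fixed queries $r$ and $\omega$. So we can run the recursion and discard the unwanted sets in polynomial time. ∎

**Proof of Lemma 4.5.** By Lemma 4.2(3), every reference in $D_g$ points to a row of $D_g$. So $D_g$ is an instance.

*Embedding.* Let $B$ be negative, with at most $bn$ rows outside $O$. Rename their keys into $\Lambda$. By Lemma 4.2(2), there is a type $\beta$ over $B$. Let $g=\beta|O$. Fix $O$, and send each other row $y$ to $(\mathrm{cl}(y),\beta|\mathrm{cl}(y))$. Since restrictions compose, this is an injective homomorphism $B\to D_g$.

*Types on the cones of $D_g$.* For a row $(Z,\alpha)$ of $D_g$, the same formula gives an isomorphism from $Z$ onto the cone $S$ of that row. Transport $\alpha$ along it to a type $\tau(S)$ over $S$, and put $\tau(O)=g$. By construction,

$$\tau(S)|S'=\tau(S')\quad\text{for all cones } S'\subseteq S \text{ of } D_g. \tag{1}$$

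*Negativity.* Suppose that $D_g$ is positive. By Lemma 3.2, there is a homomorphism $h\colon F\to D_g$ with $F$ critical. By (B), $F$ is acyclic. Note that $h$ maps cones onto cones.

> *Claim.* Let $S$ be a cone of $F$, and let $M$ be a component of $F\setminus S$ with $\partial M=S$. Then there are $E\in\tau(h(S))$ and a homomorphism $M\cup S\to E$ that agrees with $h$ on $S$.

We use induction on $|M|$. Choose $a\in M$ with $S\subseteq\mathrm{cl}(a)$. If $S=O$, any row of $M$ will do. Otherwise take a row that reaches the apex of $S$, which exists because $S=\partial M$. Put $S^+=\mathrm{cl}(a)$, so that $S\subseteq S^+\subseteq M\cup S$.

The set $M\setminus S^+$ is a union of components $M_1,\dots,M_p$ of $F\setminus S^+$, each smaller than $M$. By acyclicity, $S_j=\partial M_j$ is a cone contained in $S^+$. Every neighbor of $M_j$ lies in $S_j$, so $M_j$ is also a component of $F\setminus S_j$. Induction gives $E_j\in\tau(h(S_j))$ and homomorphisms $f_j\colon M_j\cup S_j\to E_j$ that agree with $h$ on $S_j$.

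By (1), each $E_j\oplus_{h(S_j)}h(S^+)$ belongs to $\tau(h(S^+))$. Let $E$ be the gluing of these instances over $h(S^+)$, with $E=h(S^+)$ if $p=0$. Then $E\in\tau(h(S^+))$ by (T1). The maps $f_j$ and the restriction of $h$ to $S^+$ agree where they overlap, so they combine into a homomorphism $M\cup S\to E$. By (1) and Lemma 4.2(3), $E\in\tau(h(S))$. This proves the claim.

Every component of $F\setminus O$ has boundary $O$. Apply the claim to each of them, and glue the results over $O$. The positive instance $F$ then maps to a member of $g$, contrary to (T1). ∎

**Proof of Theorem 3.5(1).** We may assume $bn\ge K$. Let $d$ be the largest number of value columns in a table. Let $V$ contain $C\cup C_0$ and $dbn$ points from each open interval determined by $C\cup C_0$. For any database with at most $bn$ rows, some increasing bijection of $\mathbb Q$ fixes $C\cup C_0$ and moves the values of the database into $V$.

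The family $\mathcal T$ consists, up to renaming keys, of:

- all legal databases with at most $K$ rows and values in $V$;
- all instances $D_g$, for all anchors with values in $V$ and $O$ negative, and all types $g$ over $O$.

The instances $D_g$ are legal by Lemma 4.5.

Let $q\in\mathcal Q(n,C)$. If $r\not\subseteq q$, then by (Q1) and (Q2) some legal database with at most $K$ rows shows this. By (Q3), we may take its values in $V$. So it belongs to $\mathcal T$.

If $q\not\subseteq r$, we similarly obtain a legal $B$ with at most $bn$ rows and values in $V$, and a tuple $t\in q(B)\setminus r(B)$. The values of $t$ lie in $V$, and $B$ is a negative instance for the anchor of $t$. By Lemma 4.5, $B$ embeds in a negative $D_g$. Then $t\in q(D_g)\setminus r(D_g)$. So $\mathcal T$ is complete.

Anchors, labeled cones, and pieces over cones have boundedly many rows. Their numbers are therefore polynomial in $n+|V|$. By (A) and Lemma 4.4, each cone has polynomially many types, and these can be listed in polynomial time. The membership test of Lemma 4.2(2) lets us compute restrictions in polynomial time. The bounds on size and time follow. ∎

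### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** Let $D$ be legal, and let $e\colon Z\to D$ be a homomorphism of databases with $e(t)\notin r(D)$. Then

$$\text{for each } i,\ e \text{ extends to at most one of } X_i^0 \text{ and } X_i^1. \tag{2}$$

Otherwise $e$ extends to the positive instance $X_i^0\oplus X_i^1$. By (Q1), either $e(t)\in r(D)$ or $D$ is illegal.

If a family refutes $q_\sigma\subseteq r$, then it has a member $D$ and such an $e$ that extends to $B_\sigma$. By (2), the pair $(D,e)$ determines $\sigma$. A family of size $N$ has at most $N\cdot N^{|Z|}$ such pairs. ∎

**Proof of Lemma 5.2.** Consider a switch over a cone $Z$. Let $\bar p$ list $C_0$ and the values of $t$ and $Z$. The *template* of a pair $(X_i^0,X_i^1)$ is obtained by replacing its non-null value entries outside $Z$ with distinct placeholders. Let $\bar v_i$ be the tuple of replaced values. Call the switch *uniform* if all pairs have the same template, up to renaming keys outside $Z$, and the order type of $(\bar v_i,\bar v_j,\bar p)$ is the same for all $i<j$.

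The numbers of templates and order types are bounded independently of the anchor and the cone. So if (A) fails, the pigeonhole principle and Ramsey's theorem give a uniform switch of length $K$ over a cone.

Conversely, take a uniform switch of length $K$, and let $L$ be arbitrary. Since $K\ge3$, all tuples $(\bar v_i,\bar p)$ have the same order type. Introduce tuples of symbols $\bar u_1,\dots,\bar u_L$. For all $i<j$, compare the entries of $(\bar u_i,\bar u_j,\bar p)$ as the entries of $(\bar v_1,\bar v_2,\bar p)$ are compared.

This relation is well defined and total. It is transitive, because any three entries involve at most three indices, and so compare like the corresponding entries of $(\bar v_1,\bar v_2,\bar v_3,\bar p)$. By density, we can realize it by rationals while keeping $\bar p$ fixed, and we can do so in polynomial time. Fill the template with each $\bar u_i$.

For $k\le K$ and $i_1<\dots<i_k$, some increasing bijection fixes $\bar p$ and sends $(\bar u_{i_1},\dots,\bar u_{i_k})$ to $(\bar v_1,\dots,\bar v_k)$. By (Q3), it preserves positivity and negativity. The case $k=1$ gives (S1). A witness of a positive $B_\sigma$ would meet at most $K$ pairs outside $Z$, and would then contradict (S2) for the original switch. So we have a switch of length $L$.

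Thus (A) fails exactly when a uniform switch of length $K$ exists over some cone. Such a switch has boundedly many rows and values, anchor included. Up to renaming keys and increasing bijections fixing $C_0$, there are finitely many candidates, and they can be enumerated and checked. ∎

**Proof of Lemma 5.3.** Let $F$ be critical. Let $S$ be a cone and $M$ a component of $F\setminus S$ whose boundary $\partial=\partial M$ is not a cone. Since $O\subseteq\partial\subsetneq S$, the cone $S$ has an apex $a$. It lies neither in $\partial$ nor in $M$.

Call a row of $\partial\setminus O$ a *top row* if no other row of $\partial$ reaches it. Every row of $\partial\setminus O$ is reached from a top row. As $\partial$ is not a cone, there are two distinct top rows $u$ and $v$. Each is reached from $a$, and each is reached from some row of $M$.

No row outside $M$ references a row of $M$. So $F^0=F\setminus M$ and $F^1=M\cup\partial$ are subinstances, and $F=F^0\oplus_\partial F^1$.

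Obtain $Z$ from $\partial$ by replacing $u$ with copies $u_1,\dots,u_m$ and $v$ with copies $v_1,\dots,v_m$. This is an instance, because no row of $\partial$ references $u$ or $v$. Let $\partial_{ij}\subseteq Z$ be the copy of $\partial$ that contains $u_i$ and $v_j$. Let $X_{ij}^\epsilon$ be $Z$ with a fresh copy of $F^\epsilon$ attached along $\partial_{ij}$. It has at most $K$ rows outside $Z$. The gluing $X_{ij}^0\oplus_ZX_{ij}^1$ contains a copy of $F$, so (S1) holds.

Suppose that $B_\sigma$ is positive for some $\sigma\in\{0,1\}^{m\times m}$. Sending each row to its original is a homomorphism $B_\sigma\to F$. Since $F$ is critical, it has a section $s$.

Each row of $s(M)$ lies outside $Z$, and $M$ is connected. So $s(M)$ lies in a single $X_{ij}^1$, where $\sigma_{ij}=1$. Following references from $M$ shows that $s(u)=u_i$ and $s(v)=v_j$.

The row $s(a)$ lies in some $X_{kl}^0$, where $\sigma_{kl}=0$. Following references from $a$ shows that $s(u)=u_k$ and $s(v)=v_l$. So $(k,l)=(i,j)$, a contradiction. This proves (S2). ∎

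**Proof of Theorem 3.5(2).** If (A) fails, use Lemma 5.2 with $L=\lfloor\varepsilon n\rfloor$. Otherwise (B) fails, and we use Lemma 5.3 with $m=\lfloor\varepsilon\sqrt n\rfloor$. For a small constant $\varepsilon>0$ and large $n$, each $B_\sigma$ has at most $n$ rows, and the switch and its anchor use at most $n$ values.

By (Q3), we may move these values into $C_n$. Then all $q_\sigma$ lie in $\mathcal Q(n,C_n)$. By Lemma 5.1, a family that refutes every $q_\sigma\subseteq r$ has size at least $2^{L/(|Z|+1)}$. This is $2^{\Omega(n)}$ in the first case and $2^{\Omega(\sqrt n)}$ in the second.

For the statement about equivalence, use the queries $r\cup q_\sigma$. Such a query differs from $r$ on $D$ exactly when $q_\sigma(D)\not\subseteq r(D)$. ∎

**Proof of Theorem 3.5(3).** By the sparsification lemma [14], ETH implies that satisfiability of 3-CNF formulas with at most $L$ variables and at most $L$ clauses cannot be decided in time $2^{o(L)}$. Let $\psi$ be such a formula, with variables $z_1,\dots,z_L$.

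Lemma 5.2 or Lemma 5.3 gives a switch of length $L+2$ over an instance $Z$ with $O(\sqrt L)$ rows. In both constructions all $X_i^0$ use the same tables, and so do all $X_i^1$.

Define a block $q_\psi$ with a variable for each row of $Z$ and each row of each $X_i^\epsilon\setminus Z$. Let $\zeta$ be the conjunction that fixes the entries of the rows of $Z$, as in $q_\sigma$. Let $\xi_i^\epsilon$ do the same for $X_i^\epsilon\setminus Z$. Obtain $\psi'$ from $\psi$ by replacing each literal $z_i$ with $\xi_i^1$ and each literal $\neg z_i$ with $\xi_i^0$. The block outputs $t$ under the condition

$$\zeta\wedge\xi_{L+1}^0\wedge\xi_{L+2}^1\wedge\psi' .$$

It has $\Theta(L)$ variables and atoms, and polynomial encoding length.

Run the supposed algorithm on $q_\psi$. For each database $D$ that it outputs and each homomorphism $e\colon Z\to D$, define a truth assignment by making $z_i$ true exactly when $e$ extends to $X_i^1$. Accept if one of these assignments satisfies $\psi$. Clearly, we never accept an unsatisfiable formula.

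Suppose that $\sigma$ satisfies $\psi$, and set $\sigma_{L+1}=0$ and $\sigma_{L+2}=1$. Every table used by $q_\psi$ is nonempty in $B_\sigma$, so the variables of the unchosen sides can be assigned arbitrarily. Hence $t\in q_\psi(B_\sigma)$, and $q_\psi\not\subseteq r$.

The family therefore contains a database $D$ with a satisfying assignment of $q_\psi$ whose output is not in $r(D)$. Let $e$ be the restriction of that assignment to $Z$. In every clause, $e$ extends to the side that corresponds to some literal. By (2), the truth assignment defined from $e$ makes this literal true. So we accept.

If the algorithm takes time $T=2^{o(\sqrt L)}$, the whole procedure takes time $T^{|Z|+O(1)}L^{O(1)}=2^{o(L)}$. This contradicts ETH. ∎

**Proof of Theorem 3.5(4).** Condition (A) is decidable by Lemma 5.2. For (B), enumerate all anchors and all positive instances $F$ with at most $K$ rows outside $O$. Up to renaming keys and increasing bijections fixing $C_0$, there are finitely many.

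To test whether $F$ is critical, it suffices to consider homomorphisms from positive $G$ with at most $K$ rows outside $O$, since a section into a witness is a section. The values of such a $G$ occur in $F$, so this test is finite. Acyclicity is checked directly. ∎

**Proof of Corollary 5.4.** Without references, every boundary equals $O$. So (B) holds and (A) fails, and we may use a switch of length $\Omega(n)$ as in part 2. In the proof of Lemma 5.1, whether $e$ extends to $X_i^\epsilon$ now depends only on $D$. Hence each member of the family serves at most one $\sigma$. ∎

**Proof of Proposition 5.5.** Let $V$ be as in the proof of Theorem 3.5(1). By that proof, it suffices to find one negative database that receives a homomorphism from every negative $B$ with at most $N=bn$ rows and values in $V$.

Such a $B$ defines a bipartite graph on its customers and stores, with at most $N$ edges. Each edge has exactly one color, "order" or "payment". Every nonempty subgraph has a vertex of degree at most $\sqrt{2N}$. By removing such vertices one at a time, we orient the edges so that all out-degrees are at most $\sqrt{2N}$. Label each vertex by a distinct number in $[N]$ and by the numbers and edge colors of its out-neighbors. There are $2^{O(\sqrt N\log N)}$ possible labels.

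The test database has a customer and a store for each label. Join a customer and a store by orders, one for each day in $V\cup\{\bot\}$, if "order" is the one and only color that their labels record for each other. Do the same for payments. Add all orders and payments that have a null reference and a day in $V\cup\{\bot\}$. No pair is joined by both an order and a payment, so the database is negative. The labeling of $B$ defines the required homomorphism. ∎

### A.4 Proof for Section 6

**Proof of Theorem 6.1.** Choose $V$ as in the proof of Theorem 3.5(1), with $C_0=\emptyset$. Here cones are taken with $O=\emptyset$. Let $U$ be the database whose rows are all labeled cones with values in $V$. Such a row has the table and entries of its apex, with a reference to $y$ replaced by a reference to $\mathrm{cl}(y)$. The database $U$ has polynomial size. Every database with at most $bn$ rows and values in $V$ embeds in it.

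For $\mu\colon U\to\mathbb N$, define a database $U^\mu$. Its rows are the pairs $(x,c)$, where $x\in U$ and $c$ gives each row $y$ reached from $x$ a *copy number* in $[\mu(y)]$. The row $(x,c)$ has the table and entries of $x$, with a reference to $y$ replaced by a reference to $(y,c|_{\mathrm{cl}(y)})$. We sample each $\mu(y)$ independently and uniformly from $[H]$, where $H$ is the least power of two with $H\ge2bn$. Then $U^\mu$ has at most $|U|H^b$ rows.

Suppose that $q$ and $q'$ give a tuple $t$ different multiplicities over some $D$. For a database $B\subseteq D$, count the satisfying assignments of $q$ that output $t$ and whose rows reach exactly the rows of $B$. Let $\delta(B)$ be this count minus the same count for $q'$. The difference of the multiplicities over any database $D'\subseteq D$ is $\sum_{B\subseteq D'}\delta(B)$.

An inclusion-minimal $B$ with $\delta(B)\ne0$ is therefore itself a counterexample. It has at most $bn$ rows. By (Q3), which holds for multiplicities too, we may assume $B\subseteq U$. Let $A\subseteq B$ be the set of rows reached from the keys in $t$.

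Whenever $\mu\ge1$ on $A$, lift $t$ to $U^\mu$ by taking all copy numbers equal to 1. Let $f(\mu)$ be the difference of the two multiplicities of this tuple.

An assignment into $U^\mu$ consists of an assignment into $U$ and at most $bn$ copy numbers, one for each variable and each row that it reaches. Fix the assignment into $U$. Whether the condition holds and the output is correct depends only on the following pattern: which copy numbers of the same row $y$ coincide and, for $y\in A$, which of them equal 1.

The number of assignments with a given pattern is a product of falling factorials, in $\mu(y)$ for $y\notin A$ and in $\mu(y)-1$ for $y\in A$. Hence $f$ agrees with a polynomial of degree at most $bn$.

If $\mu$ is the indicator function of $B$, then $U^\mu\cong B$, so this polynomial is nonzero. A nonzero polynomial of degree at most $bn$ vanishes at a uniform point of $[H]^{U}$ with probability at most $bn/H\le1/2$ [18]. ∎
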